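\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\DP}{{\mathrm{DP}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mid}{\,\Vert\,}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{Differentially Private E-Values from a Difference of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Publishing an e-value can reveal information about the records used to compute it. Csillag and Mesquita showed how to control this by perturbing its logarithm with biased Gaussian or Laplace noise: the output is Rényi differentially private and is still an e-value. We give a short, self-contained proof for both mechanisms, with the original constants. For Laplace noise, the known argument integrates over three regions to obtain privacy, and uses a separate moment-generating function to obtain validity. We replace both computations with one identity, which comes from a difference of squares. For Gaussian noise, both guarantees follow from the classical fact that a shifted normal density has mass one.
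\end{abstract}

\section{Introduction}

An e-value measures evidence against a hypothesis by a nonnegative statistic whose null expectation is at most one. This requirement is easy to work with, but the noise needed for differential privacy can break it. Additive noise can make the statistic negative, and centered noise on the logarithmic scale raises its expectation.

The main result of \citet{cm} is that suitably biased noise on the logarithmic scale avoids both problems. It has two parts, for Gaussian and for Laplace noise (their Theorems~3.1 and~3.2). Most of the work lies in the Laplace part, whose calibration involves the constants $2\alpha-1$ and $1-b^2$. Here $\alpha$ is the Rényi order and $b$ is the noise scale.

Our starting point is that both constants are differences of squares, namely $\alpha^2-(\alpha-1)^2$ and $1^2-b^2$, and that they have the same origin. The derivative of an absolute value is a sign, and
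\[
    (ru-sv)(ru+sv)=r^2-s^2 \qquad\text{for all } u,v\in\{-1,1\}.
\]
The right side does not depend on the signs, so there is no need to determine them region by region.

\paragraph{Our contributions}
\begin{itemize}
    \item We derive the Rényi divergence between shifted Laplace laws without a case distinction and without evaluating any exponential integral (Lemma~\ref{lem:squares}).
    \item We obtain validity of the biased Laplace mechanism from the same identity.
    \item We prove both parts of the result at full strength, directly from the definitions. No divergence formula, moment-generating function or privacy theorem is assumed.
\end{itemize}

\noindent\textbf{Related work.}
The mechanisms, their guarantees and the passage to the logarithmic scale are due to \citet{cm}. The two divergence formulas are older; see \citet{gil} and \citet[Propositions~6 and~7]{mironov}. The shortest derivation of the Laplace formula that we know is that of \citet{maciazek}, which uses the same three regions as those of Mironov and of Csillag and Mesquita (cf.\ Section~\ref{sec:comparison}). Our Gaussian argument is the usual completion of the square, also used by \citet{bun}, and we claim no novelty for it.

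Integrating a derivative against a sign function is a standard step in Stein's method for the Laplace law \citep{pike}. Our lemma can also be read as a first-order proof of the classical Green identity $\int f''g=\int fg''$ for $f=e^{-r|x|}$ and $g=e^{s|x-t|}$. We have not seen it used to prove these guarantees. \citet{wirth} connect Stein operators with Rényi privacy, and refer to the earlier literature for the Laplace formula. Private e-values have since been studied under Gaussian differential privacy \citep{kuang} and under pure differential privacy \citep{jacobsen}.

\section{Background}

\subsection{Differential privacy}

Write $D\sim D'$ when two datasets differ by one record. Privacy asks that the output laws on such datasets be close. Following \citet{mironov}, we measure closeness by the Rényi divergence.

\begin{definition}[Rényi differential privacy]
For $\alpha>1$ and laws $P\ll Q$, put
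\[
    D_\alpha(P\Mid Q)=\frac{1}{\alpha-1}\log\int\Bigl(\frac{\mathrm{d}P}{\mathrm{d}Q}\Bigr)^{\alpha}\dd Q,
\]
and put $D_\alpha(P\Mid Q)=\infty$ if $P\not\ll Q$. A randomized algorithm $\mathcal A$ is $(\alpha,\epsilon)$-Rényi differentially private, or $(\alpha,\epsilon)$-RDP, when $D_\alpha(\mathcal A(D)\Mid\mathcal A(D'))\le\epsilon$ for every fixed pair $D\sim D'$.
\end{definition}

\subsection{E-values}

Whereas privacy concerns fixed datasets, validity treats the dataset as random.

\begin{definition}[E-value]
A possibly randomized statistic is an e-value for $H_0$ when it is nonnegative and has expectation at most one under every data distribution in $H_0$.
\end{definition}

\section{Differentially Private E-Values}

\subsection{The two mechanisms}\label{sec:mechanisms}

Fix $\alpha>1$ and $\epsilon>0$. Let $E$ be a function of the data that is an e-value for $H_0$, with finite log-sensitivity
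\[
    \Delta=\sup_{D\sim D'}\lvert\log E(D)-\log E(D')\rvert .
\]
We may assume that $E>0$ and $\Delta>0$.\footnote{If zeros are allowed by the convention $\log 0-\log 0=0$, then $\Delta<\infty$ forces $E(D)$ and $E(D')$ to vanish together. Both outputs are then $0$, and the validity argument is unchanged. If $\Delta=0$, the Gaussian mechanism returns $E(D)$, which agrees on neighbors, so its guarantee is immediate. The Laplace calibration is defined only for $\Delta>0$.}
The mechanisms release $E^\DP(D)=E(D)e^{-\xi}$, with $\xi$ independent of the data. In both cases we can write
\[
    \xi=\mu-cZ,
\]
where $c>0$ and $Z$ has the standard normal or standard Laplace density $p$.

Each guarantee reduces to one integral. For privacy, fix $D\sim D'$ and put $G(x)=E(D)e^{cx-\mu}$. The outputs on $D$ and $D'$ have the laws of $G(Z)$ and $G(Z+t)$, where
\begin{equation}\label{eq:shift}
    t=\frac{\log E(D')-\log E(D)}{c},\qquad |t|\le\frac{\Delta}{c}.
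\end{equation}
As $G$ is a diffeomorphism from $\R$ onto $(0,\infty)$, the likelihood ratio of the outputs at $G(x)$ is $p(x)/p(x-t)$. Hence
\begin{equation}\label{eq:privacy}
    D_\alpha\bigl(E^\DP(D)\Mid E^\DP(D')\bigr)=\frac{\log I(t)}{\alpha-1},
    \qquad I(t)=\int_\R p(x)^\alpha p(x-t)^{1-\alpha}\dd x .
\end{equation}
For validity, the output is nonnegative, and under $H_0$ independence gives
\begin{equation}\label{eq:validity}
    \E[E^\DP(D)]=\E[E(D)]\,\E[e^{-\xi}]\le\E[e^{-\xi}].
\end{equation}
It therefore suffices to show that $I(t)\le e^{(\alpha-1)\epsilon}$ and $\E[e^{-\xi}]\le1$. Appendix~\ref{app:proofs} does this for the two calibrations of \citet{cm}.

\begin{theorem}[Biased Gaussian mechanism]\label{thm:gaussian}
If $\xi$ is normal with mean $\alpha\Delta^2/(4\epsilon)$ and variance $\alpha\Delta^2/(2\epsilon)$, then $E^\DP$ is $(\alpha,\epsilon)$-RDP and is an e-value for $H_0$.
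\end{theorem}

\begin{theorem}[Biased Laplace mechanism]\label{thm:laplace}
For $\tau\ge0$ put
\[
    h(\tau)=\alpha e^{(\alpha-1)\Delta\tau}+(\alpha-1)e^{-\alpha\Delta\tau}.
\]
Exactly one $b>0$ solves $h(1/b)=(2\alpha-1)e^{(\alpha-1)\epsilon}$. If $b<1$ and $\xi$ is Laplace with location $-\log(1-b^2)$ and scale $b$, then $E^\DP$ is $(\alpha,\epsilon)$-RDP and is an e-value for $H_0$.
\end{theorem}

\subsection{Comparison with the direct computation}\label{sec:comparison}

The known route to Theorem~\ref{thm:laplace} first reflects the line so that $t\ge0$. It then evaluates an exponential integral on each of $(-\infty,0)$, $(0,t)$ and $(t,\infty)$, and collects the four resulting terms to recognize $h$. Validity requires the Laplace moment-generating function, which amounts to two more exponential integrals.

Lemma~\ref{lem:squares} replaces the reflection, the five integrals and the collection of terms with a single pointwise identity, integrated once. The two terms of $h$ appear directly, as multiples of the integrand's values at its corners $0$ and $t$. Privacy is the case $(r,s)=(\alpha,\alpha-1)$ of the lemma, and validity comes from the case $(r,s)=(1,b)$. The two routes share the reduction above and the observation that $h$ is increasing.

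\section{Conclusion}

Each biased mechanism needs only one identity for both of its guarantees. For Gaussian noise it is the classical formula for a shifted density. For Laplace noise it is a difference of squares, which removes the piecewise computation and accounts for $h$, $2\alpha-1$ and $1-b^2$ together.

\appendix

\section{Proofs from the main text}\label{app:proofs}

We keep the notation of Section~\ref{sec:mechanisms}.

\begin{theorem}[Theorem~\ref{thm:gaussian}, restated]
Let $\sigma^2=\alpha\Delta^2/(2\epsilon)$ and $\xi\sim\mathcal N(\sigma^2/2,\sigma^2)$. Then $E^\DP$ is $(\alpha,\epsilon)$-RDP and is an e-value for $H_0$.
\end{theorem}

\begin{proof}
Here $c=\sigma$ and $p$ is the standard normal density. For $a\in\R$ put
\[
    L_a=\frac{p(Z-a)}{p(Z)}=e^{aZ-a^2/2},
    \qquad\text{so that}\qquad
    \E[L_a]=\int_\R p(x-a)\dd x=1 .
\]
Comparing exponents gives $L_t^{1-\alpha}=e^{\alpha(\alpha-1)t^2/2}L_{(1-\alpha)t}$. By \eqref{eq:shift} we have $t^2\le2\epsilon/\alpha$, so
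\[
    I(t)=\E[L_t^{1-\alpha}]=e^{\alpha(\alpha-1)t^2/2}\le e^{(\alpha-1)\epsilon},
\]
and \eqref{eq:privacy} gives privacy. The factor $e^{-\xi}=L_\sigma$ has mean one, so \eqref{eq:validity} gives validity.
\end{proof}

For Laplace noise, the next identity plays the role of $\E[L_a]=1$.

\begin{lemma}[Difference of squares]\label{lem:squares}
For $r>s\ge0$ and $t\in\R$,
\[
    (r^2-s^2)\int_\R\tfrac12e^{-r|x|+s|x-t|}\dd x=re^{s|t|}+se^{-r|t|}.
\]
\end{lemma}

\begin{proof}
Call the integrand $w$. It is continuous, and decays exponentially at $\pm\infty$ because $r>s$. For $x\notin\{0,t\}$ we have $w'=-(ru-sv)w$, where $u=\sgn(x)$ and $v=\sgn(x-t)$. In particular $w'$ is integrable. Since $u^2=v^2=1$, multiplying by $-(ru+sv)$ gives
\begin{equation}\label{eq:squares}
    (r^2-s^2)\,w=-(ru+sv)\,w'.
\end{equation}
For any $a\in\R$, the fundamental theorem of calculus gives
\[
    -\int_\R\sgn(x-a)\,w'(x)\dd x=\int_{-\infty}^a w'-\int_a^\infty w'=2w(a).
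\]
The right side of \eqref{eq:squares} therefore integrates to $2r\,w(0)+2s\,w(t)=re^{s|t|}+se^{-r|t|}$.
\end{proof}

\begin{theorem}[Theorem~\ref{thm:laplace}, restated]
Exactly one $b>0$ solves $h(1/b)=(2\alpha-1)e^{(\alpha-1)\epsilon}$. If $b<1$ and $\xi\sim\mathrm{Laplace}(-\log(1-b^2),b)$, then $E^\DP$ is $(\alpha,\epsilon)$-RDP and is an e-value for $H_0$.
\end{theorem}

\begin{proof}
For $\tau>0$ we have $h'(\tau)=\alpha(\alpha-1)\Delta\,(e^{(\alpha-1)\Delta\tau}-e^{-\alpha\Delta\tau})>0$. Thus $h$ increases strictly from $h(0)=2\alpha-1$ to $\infty$, so $b$ exists and is unique.

Here $c=b$ and $p(x)=\frac12e^{-|x|}$. Lemma~\ref{lem:squares} with $(r,s)=(\alpha,\alpha-1)$, followed by \eqref{eq:shift}, yields
\[
    (2\alpha-1)\,I(t)=h(|t|/\Delta)\le h(1/b)=(2\alpha-1)\,e^{(\alpha-1)\epsilon},
\]
and \eqref{eq:privacy} gives privacy.

Finally, $e^{-\xi}=(1-b^2)e^{bZ}$, and $Z\le|Z+T|-T$ for every $T>0$. Since $b<1$, Lemma~\ref{lem:squares} applies with $(r,s,t)=(1,b,-T)$ and yields
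\[
    \E[e^{-\xi}]\le e^{-bT}(1-b^2)\,\E\bigl[e^{b|Z+T|}\bigr]=1+be^{-(1+b)T}.
\]
Letting $T\to\infty$ shows that $\E[e^{-\xi}]\le1$, so \eqref{eq:validity} gives validity.
\end{proof}

\end{document}
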